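# Fully Blind Hyperspectral Super-Resolution with the Coupled Tucker Model: A Sharp Recoverability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled Tucker model is known to determine a super-resolution image from a hyperspectral and a multispectral image when the degradation operators are given. We show that, for a large range of multilinear ranks, none of the operators is needed: the two images determine a generic super-resolution image up to one scalar. We find the exact threshold for this property and all its exceptions, leaving undecided only the ranks that lie on the threshold itself. When the spatial or the spectral degradation is known, we give necessary and sufficient conditions for all ranks.

## I. Introduction

Hyperspectral super-resolution (HSR) seeks a *super-resolution image* (SRI) of size $I\times J\times K$ from two degraded copies. The multispectral image (MSI) keeps all the pixels but has only $K_M$ bands. The hyperspectral image (HSI) keeps all the bands but has only $I_H\times J_H$ pixels.

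Tensor models give conditions for exact recovery. The first such result concerned the canonical polyadic (CP) model [2]. Prévost, Usevich, Comon and Brie [1] then treated SRIs of multilinear rank $(R_1,R_2,R_3)$. For known degradation operators, their Theorem V.4 gives one region of ranks where a generic SRI is recoverable and one where it is not. Later guarantees cover block-term models [3], [4], variability between the images [5], and unregistered images [6].

In practice the operators are often unknown. The blind guarantees of [1]–[4] dispense with the spatial operator but need the spectral one. The blind Tucker result [1, Proposition V.6] also needs $R_3\le K_M$. Some algorithms estimate both operators [7], [8], and [8] proves convergence to stationary points. To our knowledge, there is no earlier recovery theorem for the Tucker model with all operators unknown.

This paper proves such a theorem. Put
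$$a=\min(R_1,I_H),\qquad b=\min(R_2,J_H),\qquad c=\min(R_3,K_M),$$
$$\Delta=abc-aR_1-bR_2-cR_3+2. \tag{1}$$
Our main result, Theorem IV.3, applies throughout the recoverable region of [1].

- If $\Delta>0$, a generic SRI is determined up to scale **with all three degradation matrices unknown and unstructured**. The only exceptions come from solutions of the Markov equation $R_1^2+R_2^2+R_3^2=R_1R_2R_3$.
- If $\Delta<0$, it is not determined, except in two explicit families with $R_3\le2$.

We also show that the conditions of [1] are necessary, and we find exactly when the restriction $R_3\le K_M$ can be dropped from its blind result.

The proof borrows several ideas. Comparing tangent spaces at two solutions is the weak defectivity method, used for CP uniqueness in [10]. Castling comes from [11], and counting subrepresentations from [14]. Generic stabilizers were classified in [12], and the method of bounding fixed loci is developed in [13]. The main new step is the rank estimate of Proposition B.2, which handles rectangular unknown operators up to the threshold.

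Section II fixes the notation and the model. Section III reduces blind fusion to a calibration equation. Section IV contains the recoverability theorems, and Section V gives examples. The appendices analyse the calibration equation.

## II. Background and notation

### A. Basic notation

As in [1], $\bullet_k$ is the mode-$k$ product, $\boxtimes$ is the Kronecker product, and
$$[\![\mathcal G;U,V,W]\!]=\mathcal G\bullet_1U\bullet_2V\bullet_3W.$$
The first unfolding of this tensor is $(W\boxtimes V)G^{(1)}U^{\mathsf T}$. Orthogonality always refers to the standard bilinear pairing, without conjugation.

A property is *generic* if it holds outside a proper algebraic subset of the complex parameter space. It then holds at almost every real point. Dimensions are complex unless stated otherwise, and $\dim\emptyset=-\infty$. We often use that a constructible subset of $X\times X'$ of dimension $d$, with $X$ irreducible, has generic fibre over $X$ of dimension at most $d-\dim X$.

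### B. Tensor decompositions

Let $S_k(\mathcal Y)$ be the span of the mode-$k$ fibres of $\mathcal Y$. The dimensions of these three spaces form the multilinear rank. A tensor is *concise* if its multilinear rank equals its size. A *symmetry* of $\mathcal G$ is a triple of invertible matrices with $[\![\mathcal G;\alpha,\beta,\gamma]\!]=\mathcal G$.

Write $\kappa_c(a,b)=a^2+b^2-cab$. It vanishes exactly when $c=2$ and $a=b$. We use the following consequence of Kac's description of generic representations of the Kronecker quiver [9]. For $c\le2$ it follows from classical normal forms [16].

**Fact II.1.** *For generic $a\times b$ matrices $G_1,\dots,G_c$, the kernel of*
$$(\alpha,\beta)\mapsto(\alpha G_k+G_k\beta^{\mathsf T})_{k\le c}$$
*has dimension $\max(\kappa_c(a,b),1)$, except that it has dimension $a$ when $c=2$ and $a=b$. In particular, the map is onto if and only if $\kappa_c(a,b)\ge1$.*

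When this kernel is a line, all invertible solutions of $\alpha G_k\beta^{\mathsf T}=G_k$ for $k\le c$ are scalar.

### C. Degradation model and recoverability

We use the noiseless model of [1]:
$$\mathcal Y_M=\mathcal Y\bullet_3P_M,\qquad \mathcal Y_H=\mathcal Y\bullet_1P_1\bullet_2P_2,\qquad \mathcal Y=[\![\mathcal G;U,V,W]\!].$$
The core $\mathcal G$ has size $R_1\times R_2\times R_3$. The real matrices $P_1,P_2,P_M$ have full row rank, with $I_H<I$, $J_H<J$ and $K_M<K$ rows respectively.

A *candidate* is a real tuple $(\widehat{\mathcal Y},\widehat P_1,\widehat P_2,\widehat P_M)$ of the same sizes that produces the same two images, where $\widehat{\mathcal Y}$ has multilinear rank at most $(R_1,R_2,R_3)$. If an operator is known, candidates must use it.

The SRI is *recoverable* if every candidate has $\widehat{\mathcal Y}=\mathcal Y$. If no operator is known, the scale of $\mathcal Y$ is lost. In that setting we call $\mathcal Y$ *blindly recoverable* if every candidate $\widehat{\mathcal Y}$ is a multiple of $\mathcal Y$.

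In the *random model*, $(\mathcal G,U,V,W)$ has an absolutely continuous distribution. We assume $(R_1,R_2,R_3)\le(I,J,K)$, and that each rank is at most the product of the other two, as holds for every multilinear rank. We abbreviate
$$(m,n,r)=(R_1,R_2,R_3),\qquad(p,q,s)=(m-a,\,n-b,\,r-c).$$
The sufficient conditions of [1, Theorem V.4] then read
$$\big[\,c=r\ \text{ or }\ (a,b)=(m,n)\,\big],\qquad m\le cn,\quad n\le cm,\quad r\le ab. \tag{2}$$

## III. Blind Tucker-based data fusion

### A. The calibration equation

Let $A,B,C$ be the matrices $[\mathrm{Id}\ \ 0]$ of sizes $a\times m$, $b\times n$ and $c\times r$. Almost surely, $P_1U$, $P_2V$ and $P_MW$ have ranks $a,b,c$. After changes of basis that depend only on $U,V,W$, we therefore have
$$P_1U=Q_1A,\qquad P_2V=Q_2B,\qquad P_MW=Q_3C,$$
where each $Q_i$ has full column rank. By Fubini's theorem, it suffices to fix these matrices and consider a generic real core. Put
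$$\mathcal M=\mathcal G\bullet_3C,\qquad\mathcal H=\mathcal G\bullet_1A\bullet_2B,$$
so that $\mathcal Y_M=[\![\mathcal M;U,V,Q_3]\!]$ and $\mathcal Y_H=[\![\mathcal H;Q_1,Q_2,W]\!]$.

Degrading the MSI spatially and the HSI spectrally must give the same tensor. This relation is used in [7] to estimate sensor responses. For the cores it becomes
$$\mathcal M\bullet_1A'\bullet_2B'=\mathcal H\bullet_3C'. \tag{3}$$
A *solution* of (3) always means a triple of full row rank matrices with the sizes of $A,B,C$. The solutions $(\lambda A,\lambda'B,\lambda\lambda'C)$ are called *trivial*.

**Lemma III.1.** *Assume (2), and let $\mathcal G$ be real and generic.*

1. *Each real solution of (3) gives a candidate $\widehat{\mathcal Y}=[\![\widehat{\mathcal G};U,V,W]\!]$ with full row rank operators, where $\widehat{\mathcal G}$ is the unique tensor with*
$$\widehat{\mathcal G}\bullet_3C'=\mathcal M,\qquad\widehat{\mathcal G}\bullet_1A'\bullet_2B'=\mathcal H. \tag{4}$$
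*If $C'=C$, one can take $\widehat P_M=P_M$. A trivial solution gives $\widehat{\mathcal Y}=\mathcal Y/(\lambda\lambda')$. If $C'$ is not a multiple of $C$, then $\widehat{\mathcal Y}$ is not a multiple of $\mathcal Y$.*
2. *If $\mathcal H$ is concise, every candidate $\widehat{\mathcal Y}$ arises in this way, with $C'=C$ when $P_M$ is known.*

*Proof of 1).* By (2), either $C'$ is invertible or both $A'$ and $B'$ are. So one equation in (4) defines $\widehat{\mathcal G}$, and (3) gives the other.

Write $A'=AT$ with $T$ invertible, choose an invertible $\widetilde T$ with $\widetilde TU=UT$, and set $\widehat P_1=P_1\widetilde T$. Treating the other modes in the same way gives a candidate. If $\widehat{\mathcal G}=\nu\mathcal G$, then $\mathcal G\bullet_3(\nu C'-C)=0$, so $\nu C'=C$ because $\mathcal G$ is concise. The remaining assertions are immediate.

*Proof of 2).* By (2), $\mathcal M$ is concise. Hence $S_1(\widehat{\mathcal Y})$ contains $S_1(\mathcal Y_M)=\operatorname{span}U$, and the rank bound forces equality. The same holds for $V$ and, using $\mathcal Y_H$, for $W$. Thus $\widehat{\mathcal Y}=[\![\widehat{\mathcal G};U,V,W]\!]$.

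The column space of $\widehat P_1U$ has dimension at most $a$ and contains $S_1(\mathcal Y_H)=\operatorname{span}Q_1$. So $\widehat P_1U=Q_1A'$ with $A'$ of full row rank. Likewise $\widehat P_2V=Q_2B'$ and $\widehat P_MW=Q_3C'$. This gives (4), and hence (3). ∎

### B. Uniqueness of the calibration

The next two results hold over $\mathbb C$ for all positive integers $(a,b,c)\le(m,n,r)$, without assuming (2). The linearization of (3) at $(A,B,C)$ is
$$D(\dot A,\dot B,\dot C)=[\![\mathcal G;\dot A,B,C]\!]+[\![\mathcal G;A,\dot B,C]\!]-[\![\mathcal G;A,B,\dot C]\!].$$
Let $D^\circ$ be its restriction to $\dot C=0$. The number $\Delta$ counts the equations in (3) minus the unknowns modulo the two scalings.

**Theorem III.2.** *Let $\Delta\ge1$, and exclude the case where $p=q=s=0$ and $\Delta=2$. For generic $\mathcal G$, every solution of (3) is trivial.*

**Proposition III.3.** *Let $c\ge3$ and let $\mathcal G$ be generic. If $D^\circ$ is not onto, every solution of (3) with $C'=C$ is trivial.*

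The proofs are in Appendices C and D.

## IV. Recoverability of the Tucker model

### A. Deterministic conditions

We first complete [1, Theorem V.1] to an equivalence.

**Theorem IV.1.** *Let $\mathcal Y$ have multilinear rank $(R_1,R_2,R_3)$, and let $P_1,P_2$ be known. Whether or not $P_M$ is known, $\mathcal Y$ is recoverable if and only if both conditions below hold.*

1. *The unfoldings $Y_M^{(1)},Y_M^{(2)},Y_H^{(3)}$ have ranks $R_1,R_2,R_3$.*
2. *Either $P_MW$ has full column rank, or both $P_1U$ and $P_2V$ do.*

*Proof.* For known operators, [1, Theorem V.1] shows that the two conditions suffice and that the second is necessary.

Suppose $Y_M^{(1)}$ has rank less than $R_1$. Choose $f$ orthogonal to $S_1(\mathcal Y_M)$ but not to $S_1(\mathcal Y)$, and choose $0\ne u\in\ker P_1$. Then $\mathcal Y\bullet_1(\mathrm{Id}+uf^{\mathsf T})$ differs from $\mathcal Y$ and is a candidate with the true operators. Mode 2 is identical. For mode 3, use $S_3(\mathcal Y_H)$ and $\ker P_M$.

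Now let both conditions hold, with $P_M$ unknown. Every candidate satisfies $S_3(\widehat{\mathcal Y})=S_3(\mathcal Y_H)$ and
$$\mathcal Y_H\bullet_3\widehat P_M=\mathcal Y_M\bullet_1P_1\bullet_2P_2=\mathcal Y_H\bullet_3P_M.$$
So $\widehat P_M$ agrees with $P_M$ on $S_3(\widehat{\mathcal Y})$, and the case of known operators applies. ∎

### B. Generic tensors with one known degradation

**Theorem IV.2.** *In the random model, the following hold with probability one.*

1. *If $P_1,P_2$ are known, then $\mathcal Y$ is recoverable if and only if (2) holds, whether or not $P_M$ is known.*
2. *If only $P_M$ is known, then $\mathcal Y$ is recoverable if and only if (2) holds and*
$$R_3\le K_M,\quad\text{or}\quad\kappa_{K_M}(R_1,R_2)<0,\quad\text{or}\quad\kappa_{K_M}(R_1,R_2)=1.$$

*Proof of 1).* The three unfoldings in Theorem IV.1 have generic ranks $\min(m,cn)$, $\min(n,cm)$ and $\min(r,ab)$. The second condition of that theorem is the bracket in (2).

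*Proof of 2).* By part 1 we may assume (2). If $r\le K_M$, every candidate has $S_3(\widehat{\mathcal Y})=\operatorname{span}W$. Since $P_M$ is injective on this space, $\widehat{\mathcal Y}=\mathcal Y$, as in [1, Proposition V.6].

Let $r>K_M=c$. Then $\mathcal H=\mathcal G$ and $mn\ge2$. With $C'=C$, equation (3) says that $A'M_kB'^{\mathsf T}=M_k$ for the $c$ slices of $\mathcal M$. The kernel in Fact II.1 is a line exactly when $\kappa_c(m,n)$ is negative or equal to $1$. In that case Lemma III.1 gives recovery.

Otherwise, take a real kernel element $(\alpha,\beta)$ that is not a multiple of $(\mathrm{Id},-\mathrm{Id})$. For small $\varepsilon\neq0$, the matrices $A'=\mathrm{Id}+\varepsilon\alpha$ and $B'=(\mathrm{Id}-\varepsilon\beta)^{-1}$ solve (3), and $B'\boxtimes A'\ne\mathrm{Id}$. They depend only on $\mathcal M$, so they move almost every choice of slice $c+1$ of $\mathcal G$. Hence $\widehat{\mathcal G}\ne\mathcal G$. ∎

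A candidate that uses $P_M$ and differs from $\mathcal Y$ cannot be a multiple of $\mathcal Y$, since $\mathcal Y_M\neq0$. So each failure in Theorem IV.2 also rules out blind recoverability.

### C. Recoverability in the fully blind case

**Theorem IV.3.** *Consider the random model with $P_1,P_2,P_M$ all unknown. Assume (2) and $\Delta\ne0$.*

1. *With probability one, $\mathcal Y$ is blindly recoverable in each of these cases:*
   - *(i) $\Delta>0$, unless*
   $$(R_1,R_2,R_3)\le(I_H,J_H,K_M)\quad\text{and}\quad R_1^2+R_2^2+R_3^2=R_1R_2R_3; \tag{5}$$
   - *(ii) $R_3=1$;*
   - *(iii) $R_3=2\le K_M$ and $5\le R_1=R_2\le\min(I_H,J_H)$.*
2. *In every other case, with probability one, $\mathcal Y$ is not blindly recoverable.*

*Proof of 1).* In case (i), $\Delta>0$ gives $m<bc$, $n<ac$ and $r<ab$, so $\mathcal H$ is concise. Condition (5) is exactly the case excluded from Theorem III.2. That theorem and Lemma III.1 give the claim.

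In case (ii), every candidate is the tensor product of a matrix and a vector. The MSI determines the matrix up to scale, and the HSI determines the vector up to scale.

In case (iii), $\mathcal M=\mathcal H=\mathcal G$ is a square pencil. The form $\det(x_1G_1+x_2G_2)$ has $n$ distinct generic roots in $\mathbb P^1$. Two pencils with simple roots are equivalent exactly when their roots agree, and real pencils equivalent over $\mathbb C$ are equivalent over $\mathbb R$ [16]. So $C'$ occurs in a solution exactly when $C'^{\mathsf T}$ permutes the roots. A generic set of $n\ge5$ points has no nontrivial projective automorphism. Thus $C'$ is scalar, and (4) makes $\widehat{\mathcal G}$ a multiple of $\mathcal G$.

*Proof of 2).* By Lemma III.1, it suffices to find a real solution in which $C'$ is not a multiple of $C$. We first treat $\Delta<0$ and $r\ge2$, in three cases.

*The map $D^\circ$ is onto.* The implicit function theorem gives a real solution for every real $C'$ near $C$.

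*The map $D^\circ$ is not onto, and $c\ge3$.* Let $Z$ be the set of tuples $(\mathcal M,\mathcal H,A',B',C')$ satisfying (3), with both tensors allowed to vary. It is a vector bundle over the set of full row rank triples. Changes of basis act transitively on the base, and the fibre over $(A,B,C)$ consists of the pairs that come from some $\mathcal G$. This is true over both $\mathbb R$ and $\mathbb C$.

Consequently, the projection $\pi$ from $Z$ to the pairs $(\mathcal M,\mathcal H)$ has maximal rank, hence locally constant rank, at the point given by a generic $\mathcal G$. Near $(A,B,C)$, the real solutions therefore form a manifold of real dimension
$$\dim\ker D\ge2-\Delta\ge3.$$
By Proposition III.3, those with $C'$ proportional to $C$ are trivial and form only a two-dimensional family.

*The map $D^\circ$ is not onto, and $c\le2$.* Fact II.1 forces $c=2$ and $a=b$. Over $\mathbb C$, bring the leading $a\times a\times2$ block of $\mathcal G$ to the form $(\mathrm{Id},\operatorname{diag}(z_i))$. A tensor orthogonal to the image of $D^\circ$ must then have slices $(-\operatorname{diag}(z_iy_i),\operatorname{diag}(y_i))$.

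If $p+q>0$, an additional generic spatial slice $g$ imposes $y_i(g_{i2}-z_ig_{i1})=0$ for all $i$. This would make $D^\circ$ onto. Hence $p=q=0$. If $r>2$, Theorem IV.2 rules out recovery, because $\kappa_2(n,n)=0$.

If $r=2$, we are in the pencil situation above with $2\le n\le4$. For $n=4$, split the roots into two conjugation-invariant pairs, and take the projective involution that exchanges the points of each pair. For $n=3$, exchange one such pair and fix the third root. For $n=2$, first add any real point. Each of these maps is uniquely determined by conjugation-invariant data, so it is real. It gives a non-scalar $C'$.

It remains to treat (5). By Lemma A.3, this format is obtained from $3\times3\times3$ by castling, which preserves the existence of non-scalar real symmetries of a generic tensor.

For a generic real $3\times3\times3$ tensor, the matrix $\sum_kx_kG_k$ defines a smooth real plane cubic, and its cokernel is a line bundle of degree $3$ on that cubic. This bundle determines the matrix up to left and right equivalence [15]. The real points of the Jacobian contain a circle, hence a point of order $3$. Translation by this point preserves the class of every line bundle of degree $3$. It is therefore induced by a non-scalar real projective transformation, which carries $\sum_kx_kG_k$ to an equivalent matrix. The equivalence can be taken real, because it is an invertible solution of a real linear system.

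Thus, under (5), $\mathcal G$ has a non-scalar real symmetry $(\alpha,\beta,\gamma)$. Since $\kappa_r(m,n)=-r^2<0$, Fact II.1 shows that $\gamma$ is not scalar. The required solution is $(\alpha,\beta,\gamma^{-1})$. ∎

**Remark IV.4.** Genericity of the core matters. Consider a CP tensor with at least two terms and full column rank factors. Its terms can be rescaled separately, and $\widehat P_1$ and $\widehat P_M$ can absorb the changes. Such a tensor is never blindly recoverable.

## V. Examples

The Indian Pines experiments of [1] have $I=J=144$, $K=200$, $I_H=J_H=36$ and $K_M=6$. The table compares the guarantees for generic tensors of the four ranks used in the non-blind comparison there.

| Ranks | Operators needed in [1] | $\Delta$ | Operators needed here (recovery up to scale) |
|---|---|---|---|
| $(40,40,6)$ | $P_M$ | 4862 | none |
| $(70,70,6)$ | $P_M$ | 2702 | none |
| $(30,30,16)$ | $P_1,P_2,P_M$ | 3506 | none |
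| $(24,24,25)$ | $P_1,P_2,P_M$ | 2156 | none |

For ranks $(R,R,6)$ with $R\ge36$, we have $\Delta=7742-72R$. Blind recovery therefore holds for $R\le107$ and fails for $R\ge108$. At small ranks, it holds for $(3,3,4)$ and $(3,3,5)$, but fails for $(3,3,3)$ and $(3,3,6)$, which satisfy (5).

## VI. Conclusion

Within the region (2), the sign of $\Delta$ decides whether a generic SRI can be recovered without any knowledge of the degradation operators, apart from three explicit families. The positive results remain valid for structured operators. The negative results for unknown operators allow arbitrary full row rank matrices, so physical constraints may enlarge the recoverable region.

We have not decided the case $\Delta=0$. Error bounds under noise, and an efficient algorithm with a guarantee in the fully blind case, also remain open.

## Appendix A. Tensors with symmetries

Put $\Delta_0(a,b,c)=abc-a^2-b^2-c^2+2$. Let $\Sigma_k$ be the set of concise $a\times b\times c$ tensors whose symmetry group has dimension $k$. Their orbits under changes of basis have dimension $a^2+b^2+c^2-k$. The *modality*
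$$\mu(a,b,c)=\max_k\big(\dim\Sigma_k+k\big)-a^2-b^2-c^2$$
is the largest number of parameters in a family of concise orbits. It is symmetric in $a,b,c$.

The maximum in this definition is the dimension of the set of pairs consisting of a concise tensor and a symmetry. A pair $(\beta,\gamma)$ extends to a symmetry exactly when $\gamma\boxtimes\beta$ preserves the column space $E$ of the first unfolding, and the extension is unique. Hence
$$\mu\le\dim\{(E,\beta,\gamma)\in\mathrm{Gr}(a,bc)\times\mathrm{PGL}_b\times\mathrm{PGL}_c:(\gamma\boxtimes\beta)E=E\}+2-b^2-c^2. \tag{6}$$

For fixed $c$, define $\mu^\circ(a,b)$ in the same way, using changes of basis and conciseness in the first two modes only. Then (6) holds for $\mu^\circ$ with $\gamma=\mathrm{Id}$ and with $1-b^2$ in place of $2-b^2-c^2$.

The *Weyr numbers* of a matrix $\sigma$ are $\dim\ker(\sigma-z)^j-\dim\ker(\sigma-z)^{j-1}$, indexed by $(z,j)$. The space of intertwiners between two matrices has dimension equal to the sum of the products of their equally indexed Weyr numbers [16].

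**Lemma A.1.** *If all Weyr numbers of $\sigma\in\mathrm{GL}_N$ are at most $\tau N$, its invariant $k$-dimensional subspaces form a set of dimension at most $\tau k(N-k)$.*

*Proof.* By passing to orthogonal complements, assume $2k\le N$. Write the Weyr numbers of $\sigma$ as $\tau_iN$. The restriction of $\sigma$ to an invariant subspace has finitely many possible Jordan forms. Fix one, with Weyr numbers $k_i$.

The corresponding subspaces are parametrized by injective intertwiners modulo a centralizer. Their dimension is at most
$$\sum_ik_i(\tau_iN-k_i)=(N-2k)\sum_ik_i\tau_i+\sum_ik_i(2k\tau_i-k_i)\le\tau k(N-2k)+k^2\sum_i\tau_i^2.$$
Finally, $\sum_i\tau_i^2\le\tau$. ∎

Now fix Jordan types, with eigenvalues left free, for $\beta\in\mathrm{GL}_b$ and $\gamma\in\mathrm{GL}_c$, not both scalar. Let $b_1\ge b_2\ge\cdots$ and $c_1\ge\dots\ge c_\ell>0$ be their Weyr numbers, padded with zeros when needed. Put
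$$\tau=\frac1{bc}\sum_ib_ic_i<1.$$
By the intertwiner formula and the rearrangement inequality, every eigenspace of $\gamma\boxtimes\beta$ has dimension at most $\tau bc$. So Lemma A.1 applies with this $\tau$. Let $d$ be the dimension of this family of pairs in $\mathrm{PGL}_b\times\mathrm{PGL}_c$.

**Lemma A.2.** *Let $c\ge3$, and assume $b\ge c$ unless $\gamma$ is scalar. Then $d<(c-1)b^2(1-\tau)$, except possibly when $b=c=3$ and $\gamma$ is not scalar. For $b=c=3$, one always has $d<20(1-\tau)+3$, and each conjugacy class in the family has dimension at most $18(1-\tau)$.*

*Proof.* Put $X=b^2-\sum_{i\le\ell}b_i^2$ and $Y=c^2-\sum_ic_i^2$. A conjugacy class has dimension at most $X+Y$. A matrix has at most as many eigenvalues as nonzero Weyr numbers, and each nonzero $b_i$ with $i>\ell$ lowers the class dimension by at least one. Hence
$$d\le X+Y+2(\ell-1).$$
If $\ell=1$, this gives $d\le b^2(1-\tau^2)<2b^2(1-\tau)$, which proves all the claims.

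Let $\ell\ge2$. Since $c_1\le c-\ell+1$, we have $1-\tau\ge(\ell-1)/c$ and $Y\ge c(\ell-1)$. Summing $2b_i(bc_i/c)\le b_i^2+(bc_i/c)^2$ over $i\le\ell$ gives
$$2b^2(1-\tau)\ge X+(b/c)^2Y.$$
Therefore
$$(c-1)b^2(1-\tau)-d\ge(c-3)b^2(1-\tau)+(b^2/c^2-1)Y-2(\ell-1).$$
If $c\ge4$, the first term on the right is at least $4(\ell-1)$. If $c=3$ and $b\ge4$, the second is at least $\frac73(\ell-1)$.

If $b=c=3$, then $X+Y\le18(1-\tau)$, and so $d-20(1-\tau)\le\frac43(\ell-1)<3$. ∎

*Castling* replaces $E$ by $E^\perp$, and thus the format $(a,b,c)$ by $(bc-a,b,c)$. It may be applied in any mode, and it preserves $\Delta_0$. Since $\sigma E=E$ is equivalent to $\sigma^{\mathsf T}E^\perp=E^\perp$, it also preserves the existence of non-scalar symmetries of generic tensors, over $\mathbb R$ or $\mathbb C$.

Part 3 of the next lemma falls within the classification in [12]. We include its short proof.

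**Lemma A.3.** *Let $a\ge b$ and $a'=\min(a,\lfloor bc/2\rfloor)$.*

1. *If $b\ge c$, then*
$$\mu(a,b,c)\le\begin{cases}0&c=1,\\ \max(b-3,0)&c=2,\\ 6&b=c=3,\\ \Delta_0(a',b,c)&\text{otherwise.}\end{cases}$$
2. *If $c\ge3$, then $\mu^\circ(a,b)\le1-\kappa_c(a',b)$.*
3. *A format with $\Delta_0\ge1$ has all sizes at least $3$. If $\Delta_0=2$, it castles to $(3,3,3)$. Otherwise its generic tensor has only scalar symmetries.*

*Proof of 1) and 2).* For $c=1$ there is at most one concise orbit. For $c=2$, the Kronecker form has finitely many discrete types and at most $b$ eigenvalues, three of which can be normalized.

For $c\ge3$, we may assume $a\le bc$. Put $g=a'(bc-a')$. Then $g\ge a(bc-a)$, and $g\ge(c-1)b^2$ because $b\le a'\le bc/2$. The scalar pair contributes dimension at most $g$ to the set in (6). Every other Jordan type contributes at most $d+\tau g$, which is less than $g$ outside the exception in Lemma A.2. This proves part 2 and the last line of part 1.

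If $b=c=3$, then $a(9-a)\le20$, so every contribution is at most $22$. This gives $\mu\le6$.

*Proof of 3).* We have $\Delta_0(a,b,1)=1-ab-(a-b)^2\le0$ and $\Delta_0(a,b,2)=-2-(a-b)^2<0$. Also, $\Delta_0\ge1$ forces each size to be less than the product of the others. Repeated castling and reordering therefore lead to $a\ge b\ge c\ge3$ with $2a\le bc$.

If $b\ge4$, then $\Delta_0\ge(c-2)b^2-c^2+2\ge b^2-7>2$. The count above shows that subspaces fixed by a non-scalar pair form a set of dimension less than $g=\dim\mathrm{Gr}(a,bc)$.

The remaining formats are $(3,3,3)$, with $\Delta_0=2$, and $(4,3,3)$, with $\Delta_0=4$. Every nontrivial algebraic subgroup of $\mathrm{PGL}_3\times\mathrm{PGL}_3$ contains a nontrivial element that is unipotent or of finite order. These elements form countably many conjugacy classes. The subspaces in $\mathrm{Gr}(4,9)$ fixed by members of one class form a set of dimension at most $18(1-\tau)+20\tau<20$. The constructible set of subspaces with nontrivial stabilizer is therefore not dense. ∎

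## Appendix B. Ranks of normal tensors

Let $\mathcal G$ be generic, and let $N\subset\mathbb C^{a\times b\times c}$ be the orthogonal complement of the image of $D$. The two scalings lie in $\ker D$, so $\dim N\ge\Delta$.

A tensor $\Lambda$ belongs to $N$ exactly when three contractions vanish:

- with $\mathcal G_{1:m,1:b,1:c}$ over modes 2 and 3;
- with $\mathcal G_{1:a,1:n,1:c}$ over modes 1 and 3;
- with $\mathcal G_{1:a,1:b,1:r}$ over modes 1 and 2.

This description is symmetric in the modes. It involves the leading $a\times b\times c$ block and $p+q+s$ *extra slices*, whose entries are disjoint.

Let $e(a_0,b_0,c_0)$ be the dimension of the subset of $\mathbb P(N)$ with multilinear rank $(a_0,b_0,c_0)$. Write $\Gamma\in\mathbb C^{bc\times m}$ and $L\in\mathbb C^{bc\times a}$ for the first unfoldings of $\mathcal G_{1:m,1:b,1:c}$ and $\Lambda$. Put
$$a^*=bc-m,\qquad\rho=\min(a,a^*).$$
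The first contraction says $\Gamma^{\mathsf T}L=0$. So a nonzero $\Lambda\in N$ has $1\le a_0\le\rho$.

**Lemma B.1.**

1. *Adding an extra slice in mode 1, 2 or 3 lowers $e(a_0,b_0,c_0)$ by at least $a_0$, $b_0$ or $c_0$, respectively.*
2. *If $p=q=s=0$, then $e(a_0,b_0,c_0)\le\mu(a_0,b_0,c_0)-1$.*
3. *If $q=s=0$ and $a^*\ge1$, then $N$ is isomorphic to the corresponding space for a generic tensor of format $(a^*,b,c)$ with $p$ extra slices in mode 1. The isomorphism preserves the mode-1 rank.*
4. *Suppose $k^2+b^2\le kbc$. If an $a_0$-dimensional subspace of a generic $k$-dimensional subspace of $\mathbb C^b\otimes\mathbb C^c$ lies in $S\otimes\mathbb C^c$, with $\dim S=b_0$, then $a_0/k\le b_0/b$.*

*Proof of 1).* For fixed $\Lambda$, the new equations are $a_0$, $b_0$ or $c_0$ independent linear conditions on the new slice. Take the generic fibre over that slice.

*Proof of 2).* Here $\Lambda\in N$ means that $\mathcal G$ is orthogonal to the tangent space of the orbit of $\Lambda$. Consider the tensors $\Lambda$ whose concise core lies in $\Sigma_k$. Passing from cores to such tensors raises both the dimension of the set and the dimension of each orbit by
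$$a_0(a-a_0)+b_0(b-b_0)+c_0(c-c_0).$$
The pairs $(\mathcal G,\Lambda)$ therefore form a set of dimension at most $abc+\mu(a_0,b_0,c_0)$. Take the generic fibre and projectivize.

*Proof of 3).* Let $E\subset E'$ be the column spaces of $\Gamma A^{\mathsf T}$ and $\Gamma$. The map $L\mapsto\Gamma A^{\mathsf T}L^{\mathsf T}$ preserves rank. It identifies $N$ with the $bc\times bc$ matrices $T$ that have column space in $E$, have row space in $E'^\perp$, and satisfy
$$\operatorname{tr}\big((\mathrm{Id}\boxtimes\beta+\gamma\boxtimes\mathrm{Id})T\big)=0\quad\text{for all }\beta,\gamma.$$
Transposition gives the same description for the generic flag $E'^\perp\subset E^\perp$, of dimensions $a^*$ and $a^*+p$.

*Proof of 4).* Suppose $u=a_0/k>v=b_0/b$. Prescribing both subspaces imposes $a_0(b-b_0)c$ linear conditions on a $k\times b\times c$ tensor. The subspaces depend on $a_0(k-a_0)+b_0(b-b_0)$ parameters. The difference is at least
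$$u(1-v)(k^2+b^2)-u(1-u)k^2-v(1-v)b^2=(u-v)\big(uk^2+(1-v)b^2\big)>0.$$
So a generic tensor admits no such pair of subspaces. ∎

**Proposition B.2.** *Let $a\ge b\ge c$ and $q=s=0$, and suppose $F=aa^*-b^2-c^2+1\ge0$. Put $t=\min(b_0/b,c_0/c)$. If $t<1$, or if $p>0$ and $a_0<\rho$, then*
$$e(a_0,b_0,c_0)<tF.$$

*Proof.* We use induction on $a+b+c$ and assume the locus is nonempty. Note that
$$\Delta_0(a,b,c)=F+1+pa,\qquad\Delta_0(a^*,b,c)=F+1+pa^*. \tag{7}$$
In particular, $c\ge3$ by Lemma A.3.

*Case 1: $a^*<b$.* The column space of $L$ lies in the generic $a^*$-dimensional space $\ker\Gamma^{\mathsf T}$. By (7), Lemma B.1(4) applies in modes 2 and 3. It gives $a_0/a^*\le t$. Under either hypothesis, therefore, $a_0<a^*$.

Apply the induction hypothesis to the format $(a^*,b,c)$ without extra slices, reordered so that its largest size $b$ comes first. Its locus of rank $a_0$ in the mode of size $a^*$ has projective dimension less than $(a_0/a^*)(F+pa^*)$. Parts 1 and 3 of Lemma B.1 now give
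$$e<(a_0/a^*)(F+pa^*)-pa_0=(a_0/a^*)F\le tF.$$

*Case 2: $a^*\ge b$.* Now $\rho\ge b\ge c$. By parts 1 and 2 of Lemma B.1, it suffices to show
$$\mu(a_0,b_0,c_0)-1<tF+pa_0. \tag{8}$$
Since $aa^*\ge b(bc-p-b)$, we have $F+pb\ge(c-2)b^2-c^2+1\ge b^2-8$. With $w=\min(a_0,b_0,c_0)$, it follows that
$$tF+pa_0\ge(w/b)(F+pb)\ge w(b-8/b).$$
We go through the four bounds of Lemma A.3(1).

If $w=1$, then (8) is clear. If $w=2$, then $\mu-1\le b-4<2(b-8/b)$.

Suppose the two smallest ranks equal $3$. If $b=3$, then $t=1$, and $F\ge0$ gives $aa^*\ge17$. As $a+a^*=9-p$, this forces $p=0$, contrary to the hypothesis. Thus $b\ge4$, and $\mu-1\le5<3(b-8/b)$.

In the remaining case, $\mu\le\Delta_0(a',b',c')$ for some $(3,3,3)\le(a',b',c')\le(a_0,b_0,c_0)$. It suffices to prove $\Phi<tF$, where
$$\Phi=a'(b'c'-p-a')-b'^2-c'^2+1.$$
If $(b',c')=(b,c)$, then $t=1$ and $a'<\rho$. Hence $a'(a+a^*-a')<aa^*$, which gives $\Phi<F$.

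Otherwise put $x=b'/b$, $y=c'/c$ and $\theta=xy$, so that $\theta<1$ and $\theta\le t$. Since $bc=a+a^*+p$, direct expansion gives
$$\begin{aligned}a'(\theta bc-p-a')={}&\theta aa^*-\theta(1-\theta)\rho^2\\&-\big[(1-\theta)pa'+\theta(\rho-a')|a-a^*|+(a'-\theta\rho)^2\big].\end{aligned} \tag{9}$$
The bracket is nonnegative, so
$$\Phi-\theta F\le(\theta-x^2)b^2+(\theta-y^2)c^2-\theta(1-\theta)\rho^2+1-\theta.$$
From here we use only $\rho\ge b,c$ and $b',c'\ge3$, so by symmetry we may assume $x\le y$. Replacing $\rho$ by $b$ bounds the right side by
$$-(1-y^2)(b'^2-1)-(y^2-\theta)(c^2-1).$$
The weights $1-y^2$ and $y^2-\theta$ are nonnegative, and their sum is $1-\theta>0$. Thus $\Phi<\theta F\le tF$. ∎

## Appendix C. Proof of Theorem III.2

*Step 1: tangency.* We claim that every solution of (3) and every $\Lambda\in N$ satisfy
$$[\![\Lambda;A'^{\mathsf T},B'^{\mathsf T},C^{\mathsf T}]\!]=[\![\Lambda;A^{\mathsf T},B^{\mathsf T},C'^{\mathsf T}]\!]. \tag{10}$$
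Take the complex vector bundle $Z$ and its projection $\pi$ from Section IV-C, and let $\mathcal V$ be the closure of $\pi(Z)$. By generic smoothness, for $z$ in a dense open subset of $Z$, the point $\pi(z)$ is smooth and $d\pi_z$ maps onto its tangent space. This property is invariant under changes of basis. It therefore holds at $z=(\mathcal M,\mathcal H,A,B,C)$ for generic $\mathcal G$.

Differentiating (3) shows that the linear form
$$(\dot{\mathcal M},\dot{\mathcal H})\mapsto\langle\Lambda,\ \dot{\mathcal M}\bullet_1A\bullet_2B-\dot{\mathcal H}\bullet_3C\rangle$$
vanishes on the image of $d\pi_z$, hence on the tangent space of $\mathcal V$.

The fibre of $Z$ over $(A',B',C')$ projects to a linear subspace of $\mathcal V$ through $(\mathcal M,\mathcal H)$. So the form vanishes on this subspace too. The subspace contains $(\mathcal T\bullet_3C',\ \mathcal T\bullet_1A'\bullet_2B')$ for every $m\times n\times r$ tensor $\mathcal T$. This proves (10).

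Equations (3) and (10) have the form
$$\begin{aligned}[\![\mathcal G;A_1,B_1,C_1]\!]&=[\![\mathcal G;A_2,B_2,C_2]\!],\\ [\![\Lambda;A_1^{\mathsf T},B_1^{\mathsf T},C_1^{\mathsf T}]\!]&=[\![\Lambda;A_2^{\mathsf T},B_2^{\mathsf T},C_2^{\mathsf T}]\!].\end{aligned} \tag{11}$$
All six matrices have full row rank, and in each mode one of the two is $[\mathrm{Id}\ \ 0]$. This form is symmetric in the modes, so we may assume $a\ge b\ge c$.

*Step 2: a normal tensor of large rank.* With $F$ as in Proposition B.2, we have $F-qb-sc=\Delta-1\ge0$. By Lemma B.1(1), each locus covered by that proposition has dimension less than
$$tF-qb_0-sc_0\le t(\Delta-1)\le\dim\mathbb P(N).$$
Hence some $\Lambda\in N$ has full rank in modes 2 and 3, and also has mode-1 rank $\rho$ if $p>0$.

*Step 3: rigidity.* Use this $\Lambda$ in (11). Comparing the spaces $S_2$ and $S_3$ in the second equation gives $B_i=\beta_iB$ and $C_i=\gamma_iC$, with $\beta_i,\gamma_i$ invertible. One $\beta_i$ and one $\gamma_i$ are identities, so the matrices $\sigma_i=\gamma_i\boxtimes\beta_i$ commute. With $\sigma=\sigma_2^{-1}\sigma_1$, equations (11) become
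$$\sigma\Gamma A_1^{\mathsf T}=\Gamma A_2^{\mathsf T},\qquad\sigma^{\mathsf T}LA_1=LA_2. \tag{12}$$

Suppose $p=0$ or $\operatorname{rank}L=a$. Then $A_1$ and $A_2$ both have the row space of $A$. Thus $\sigma$ preserves the generic $a$-dimensional column space of $\Gamma A^{\mathsf T}$. Since $a,b,c\ge3$, the number $\Delta_0(a,b,c)=\Delta+pa+qb+sc$ equals $2$ only in the excluded case. By Lemma A.3(3), $\sigma$ is scalar.

Otherwise $p>0$ and $\operatorname{rank}L=a^*$. Then $\sigma^{\mathsf T}$ preserves the column space of $L$, which is the generic $a^*$-dimensional space $\ker\Gamma^{\mathsf T}$. By (7) and Lemma A.3(3), we have $a^*\ge3$ and $\Delta_0(a^*,b,c)\ge4$. Again $\sigma$ is scalar.

It follows that $B_1,B_2$ are proportional, and so are $C_1,C_2$. Since $\Gamma$ has full column rank, (12) makes $A_1,A_2$ proportional as well. Equation (3) then shows that the solution is trivial. ∎

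## Appendix D. Proof of Proposition III.3

Let $N^\circ\ne0$ be the orthogonal complement of the image of $D^\circ$. By symmetry, assume $a\ge b$. The space $N^\circ$ is defined by the first two contractions in Appendix B. Let $e^\circ(a_0,b_0)$ be the dimension of the locus in $\mathbb P(N^\circ)$ with ranks $a_0,b_0$ in the first two modes.

The proofs of Lemma B.1(1)–(3) apply with $\gamma$ and the third rank omitted, and with $\mu^\circ$ in place of $\mu$. Since $N^\circ\ne0$, we have $a^*\ge1$. Removing extra slices only enlarges $N^\circ$, so Fact II.1 and Lemma B.1(3) give
$$\kappa_c(a,b)<0,\qquad\kappa_c(a^*,b)<0. \tag{13}$$

Put $F^\circ=aa^*-b^2$. For $q=0$, we prove by induction on $a+b$ that
$$e^\circ(a_0,b_0)<(b_0/b)\max(F^\circ,0)\quad\text{if }(a_0,b_0)\ne(\rho,b). \tag{14}$$
As before, assume the locus is nonempty.

Suppose $a^*<b$. Lemma B.1(4) gives $a_0/a^*\le b_0/b$, so $a_0<a^*$. Apply the induction hypothesis to $(b,a^*)$ without extra slices. Its value of $F^\circ$ is $F^\circ+pa^*=-\kappa_c(a^*,b)>0$. As in Case 1 of Proposition B.2, we obtain $e^\circ<(a_0/a^*)F^\circ$, which implies (14).

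Suppose $a^*\ge b$, so that $F^\circ\ge0$. Lemmas A.3(2) and B.1 give positive integers $(a',b')\le(a_0,b_0)$ with
$$e^\circ\le a'(b'c-p-a')-b'^2.$$
If $b'=b$, then $a'<\rho$, and the right side is less than $F^\circ$. Otherwise use (9) with $\theta=b'/b$. Its bracket vanishes only if $p=0$ and $a=a^*$, in which case $\rho=bc/2>b$. So in all cases
$$e^\circ<\theta aa^*-\theta(1-\theta)b^2-\theta^2b^2=\theta F^\circ.$$
This proves (14).

For general $q$, Lemma B.1(1) and (14) show that every locus with $(a_0,b_0)\ne(\rho,b)$ has dimension less than $\max(F^\circ-qb,0)$. Counting equations, and using $N^\circ\neq0$, gives $\dim\mathbb P(N^\circ)\ge\max(F^\circ-qb,0)$. Thus some $\Lambda\in N^\circ$ has ranks $(\rho,b)$.

Step 1 of Appendix C applies to the restriction of $Z$ to $C'=C$, because spatial changes of basis act transitively on its base. It gives (10) for this $\Lambda$. Step 3 then gives (12) with $\sigma=\mathrm{Id}\boxtimes\beta$. So $\sigma$ or $\sigma^{\mathsf T}$ preserves a generic subspace of dimension $a$ or $a^*$. By (13) and Fact II.1, $\beta$ is scalar, and (12) shows that the solution is trivial. ∎
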